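\documentclass[letterpaper,conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\mc}{\mathcal}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sharp Divergence Bounds for Guided Speculative Inference with Multiple Draft Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze the multiple importance sampling (MIS) form of \emph{Guided Speculative Inference}, which resamples one of $N$ reasoning steps drafted by several small language models in order to approximate a reward-tilted target.
Rowan and Khisti \cite{rowan2026} bounded the resulting KL divergence by a quantity that is at best of order $1/N$ and is finite only if the importance weights have a second moment.
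We prove a strictly stronger bound for every valid MIS scheme.
It needs no moment assumption and is of order $1/N^2$ when the weights have a third moment.
For the balance heuristic we add a finite-sample converse and find the leading term of the divergence, constant included, for both light-tailed and heavy-tailed weights.
Under moment constraints of order up to three, no selection rule has a better worst-case rate.
Finally, we ask whether the balance heuristic minimizes the divergence itself.
Among weightings that do not depend on $N$, it does so asymptotically when the third moment is infinite, and under a mild condition it does not when that moment is finite.
\end{abstract}

\section{Introduction}
Test-time scaling improves a trained large language model (LLM) by generating several candidate continuations and using a reward model to choose among them.
Soft best-of-$N$ (BoN) sampling \cite{verdun2025} makes this choice at random, so that the output approaches the optimal policy for a KL-regularized reward objective.
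\emph{Guided Speculative Inference} (GSI) \cite{geuter2026} lowers the cost by taking the candidates from a small draft model.
Rowan and Khisti \cite{rowan2026} recently allowed an ensemble of drafters, combined through multiple importance sampling (MIS).
Each of these methods comes with a KL guarantee of the form $\log(1 + C/N)$.
In the ensemble setting the \emph{balance heuristic} gives the best such guarantee, although, as \cite{rowan2026} points out, it need not give the smallest divergence.

In this work we show that the first-order term of these guarantees cancels.
The cancellation holds for all $N$, all drafters and all valid MIS weights, and gives a second-order bound for the unchanged algorithm (Theorem~\ref{thm:upper}).
A converse (Theorem~\ref{thm:lower}) and an exact asymptotic analysis (Theorem~\ref{thm:rates}) identify the true divergence.
We can then compare the balance heuristic with other weightings (Theorem~\ref{thm:balance}) and with arbitrary selection rules (Theorem~\ref{thm:rules}) in terms of their actual error.

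\section{Problem Setup and Related Work}
We use the setting of \cite{rowan2026}, treat a single reasoning step and suppress the prompt.
Steps lie in the countable set $\mc{X}^\ast$ of finite token sequences.
A base model $\pi_b$, a reward $r : \mc{X}^\ast \to [0,R]$ and a parameter $\beta > 0$ define the target
\begin{equation}
\pi^\ast(x) = \pi_b(x) e^{\beta r(x)} / Z,
\end{equation}
where $Z \geq 1$ is the normalizing constant.
Let $\mc{Y} = \supp \pi_b$.
A procedure with output distribution $\tilde{\pi}$ is judged by $D = \KL(\pi^\ast \Vert \tilde{\pi})$.
Logarithms are natural, and $\E[Y; E]$ denotes the expectation of $Y$ times the indicator of the event $E$.

\subsection{Soft BoN and GSI}
With one drafter $\pi_s$, both methods are instances of importance resampling, for which
\begin{equation}
D \leq \log\bigl(1 + \chi^2(\pi^\ast \Vert \pi_s)/N\bigr). \label{eq:single}
\end{equation}
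This bound appears in \cite{huggins2019} and underlies the guarantees of \cite{verdun2025,geuter2026}.
As in the KL analyses of \cite{geuter2026,rowan2026}, we omit the optional rejection threshold of GSI.

\subsection{MIS for Guided Speculative Inference}
Let $X^{(1)}, \ldots, X^{(N)}$ be independent drafts from models $\pi_s^{(1)}, \ldots, \pi_s^{(N)}$, which may repeat and whose supports together cover $\mc{Y}$.
A \emph{valid MIS scheme} consists of functions $m_i \geq 0$ on $\mc{Y}$ that sum to one, with $m_i(x) = 0$ whenever $\pi_s^{(i)}(x) = 0$.
Put
\begin{equation}
w_i(x) = \frac{m_i(x)\pi^\ast(x)}{\pi_s^{(i)}(x)}, \qquad W_i = w_i(X^{(i)}),
\end{equation}
where $w_i(x) = 0$ if $x \notin \mc{Y}$ or $m_i(x) = 0$.
Draft $i$ is returned with probability $W_i/\Sigma$, where $\Sigma = \sum_j W_j$, so $Z$ need not be known.
If $\Sigma = 0$ we return a failure symbol $\bot \notin \mc{Y}$.
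Any other fallback can only decrease $D$.

The main theorem of \cite{rowan2026} states that
\begin{equation}
D \leq \log(1 + e^{2\beta R} V), \quad V = \sum_{x, i} \frac{m_i(x)^2 \pi_b(x)^2}{\pi_s^{(i)}(x)}. \label{eq:rk}
\end{equation}
With $\psi = \frac{1}{N}\sum_i \pi_s^{(i)}$, the balance heuristic \cite{veach1995} is $\bar{m}_i = \pi_s^{(i)}/(N\psi)$.
It gives the smallest value of $V$, namely $(1 + \chi^2(\pi_b \Vert \psi))/N$ \cite[Th.~3]{rowan2026}.

\subsection{The Bias of Importance Resampling}
For one proposal, Skare \emph{et al.} \cite{skare2003} describe the pointwise relative error of resampling to order $1/N$.
For bounded weights their expansion already points to a KL rate of $1/N^2$, and we do not claim this special case as new.
Agapiou \emph{et al.} \cite{agapiou2017} bound the total variation error by $O(1/N)$ under a second moment condition, and Deligiannidis \emph{et al.} \cite{deligiannidis2024} obtain the limiting bias for unbounded weights under positive and negative moment conditions.
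Kurennoy \emph{et al.} \cite{kurennoy2026} find a factor $1/N^2$ in the reverse KL divergence as the proposal tends to the target.
We know of no earlier finite-sample, second-order bound on $D$ for general weights, nor of exact heavy-tail asymptotics, even for one proposal.

The arXiv version of \cite[Th.~2]{verdun2025} asserts that the total variation error on a fixed instance is at least of order $N^{-1/2}$, and infers that the rate in \eqref{eq:single} is tight.
This is incompatible with \cite{agapiou2017} and with our results.
The order $1/N$ for $D$ is correct only in the worst case over instances that change with $N$.

\subsection{Other Selection Rules}
For iid drafts one can replace resampling by approximate rejection sampling \cite{block2023}, the uniform race \cite{shin2026} or independent Metropolis--Hastings \cite{kurennoy2026}.
The last two are at least as accurate as resampling in every $f$-divergence, and converge exponentially in total variation when the weights are bounded.
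We keep the algorithm of \cite{rowan2026}, and show in Section~\ref{sec:rules} that for sufficiently heavy tails no rule gains more than a constant factor over it.

\section{Second-Order Bounds with Multiple Draft Models}
Our bounds depend on the weight of a step drawn from the \emph{target}.
Let $(I,X)$ have distribution $m_i(x)\pi^\ast(x)$, so that $X \sim \pi^\ast$, and let $W = w_I(X) > 0$.
This is the usual size-biased weight: for $f \geq 0$,
\begin{equation}
\E[f(W); I = i] = \E[W_i f(W_i); W_i > 0]. \label{eq:sizebias}
\end{equation}
The means $\mu_i = \E W_i = \Pr[I = i]$ sum to one, and we set $\mu = \max_i \mu_i$.
Since $\pi^\ast \leq e^{\beta R}\pi_b$, we have $\E W \leq e^{2\beta R} V$.
Under the balance heuristic, $W = \bar{w}(X)$, where
\begin{equation}
\bar{w} = \bar{v}/N, \qquad \bar{v} = \pi^\ast/\psi.
\end{equation}

Let $\phi(y) = -\log(1-y) - y$ for $y < 1$.
This function is convex and nonnegative, and $\phi(y) \geq y^2/2$ for $y \geq 0$.
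Define
\begin{equation}
A = \frac{W}{1+W}, \qquad \delta = \E A, \qquad \Phi = \E \phi(A).
\end{equation}
Then $0 < \delta < 1$ and
\begin{equation}
\Phi = \E \log(1+W) - \delta = \int_0^\infty \frac{t \Pr[W > t]}{(1+t)^2}\, dt. \label{eq:Phi}
\end{equation}
In particular, a small weight $W$ contributes only about $W^2/2$ to $\Phi$.

\subsection{Theoretical Analysis}
We begin with the output distribution.
For $x \in \mc{Y}$ and $t > 0$, write $\rho(x) = \tilde{\pi}(x)/\pi^\ast(x)$, $S_i = \Sigma - W_i$ and $h_i(t) = \E[1/(t + S_i)]$.
The following lemma is proved in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem:output}
For any valid MIS scheme, the random variable $G = (1+W) h_I(W)$ satisfies $G \geq 1$ and
\begin{align}
\rho(x) &= \E\Bigl[ \frac{G}{1+W} \Bigm| X = x \Bigr], \label{eq:rho} \\
\E \log G &\geq \frac{\delta(1-\delta)}{1+\delta}, \label{eq:Glow} \\
\E G &\leq \min\Bigl\{ 2, \frac{1 + 3\mu\delta}{1-\delta} \Bigr\}. \label{eq:Gup}
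\end{align}
\end{lemma}

In this notation, the proof of \eqref{eq:rk} uses \eqref{eq:rho} and $G \geq 1$.
The new estimates are \eqref{eq:Glow} and \eqref{eq:Gup}.
They show that $\E \log G$ equals $\delta$ to first order, which cancels the linear part of $\E \log(1+W)$.
This leads to our main result, proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:upper}
For every $N \geq 1$ and every valid MIS scheme,
\begin{equation}
D \leq \E \log(1+W) - \frac{\delta(1-\delta)}{1+\delta} = \Phi + \frac{2\delta^2}{1+\delta}. \label{eq:upper}
\end{equation}
Consequently, for every $0 < \alpha \leq 2$,
\begin{equation}
D \leq (2 + 1/\alpha) \E W^\alpha. \label{eq:moment}
\end{equation}
\end{theorem}

By Jensen's inequality, $\E \log(1+W) \leq \log(1 + e^{2\beta R}V)$.
Hence \eqref{eq:upper} is strictly smaller than \eqref{eq:rk} whenever the latter is finite.
For the balance heuristic, taking $\alpha = 2$ gives
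\begin{equation}
D \leq \frac{5}{2N^2} \sum_{x \in \mc{Y}} \frac{\pi^\ast(x)^3}{\psi(x)^2}. \label{eq:third}
\end{equation}
If $\pi_b \leq C\psi$, which is the ensemble form of the coverage assumption in \cite{geuter2026}, this is at most $\frac{5}{2} C^2 e^{2\beta R}/N^2$.
The number of drafts that guarantees $D \leq \varepsilon$ thus falls from order $\varepsilon^{-1}$ to order $\varepsilon^{-1/2}$.

For the balance heuristic, the term $\Phi$ cannot be reduced.
The proof is also in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:lower}
For every $N \geq 1$, the balance heuristic satisfies
\begin{equation}
\Phi - \delta^2 - 3\mu\delta \leq D \leq \Phi + 2\delta^2. \label{eq:sandwich}
\end{equation}
If every drafter supplies at least $M$ samples, then $\mu \leq 1/M$.
\end{theorem}

The reward guarantee can be improved as well, by the direct argument used for one drafter in \cite[Th.~3]{verdun2025}.
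Let $a(x) = \E[A \mid X = x]$.
Since $G \geq 1$, we have $\rho \geq 1 - a$, so the total variation distance $\E (1 - \rho(X))^+$ is at most $\delta$.
Assigning $\bot$ any reward in $[0,R]$, we get
\begin{equation}
\lvert \E_{\pi^\ast} r - \E_{\tilde{\pi}} r \rvert \leq R\delta \leq R e^{2\beta R} V.
\end{equation}
This is linear in $V$, whereas \cite[Th.~2]{rowan2026} is of order $\sqrt{V}$ for small $V$.

\subsection{Exact Convergence Rates}
Now fix $K$ drafters $p_1, \ldots, p_K$, take $M$ samples from each and let $N = MK \to \infty$.
Listing a drafter several times covers any fixed rational allocation.
A \emph{fixed scheme} is given by valid weights $\omega_1, \ldots, \omega_K$ for these $K$ drafters that do not depend on $M$.
It uses $m_i = \omega_k/M$ for every sample from $p_k$.
Both weightings studied in \cite{rowan2026} are of this type.
For $x \in \mc{Y}$ define, with $0/0 = 0$,
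\begin{gather}
v_k(x) = \frac{K \omega_k(x)\pi^\ast(x)}{p_k(x)}, \qquad \nu_k = K \E \omega_k(X), \\
u(x) = \sum_{k=1}^K \omega_k(x) \bigl( v_k(x) - \nu_k \bigr).
\end{gather}
If sample $i$ comes from $p_k$, then $Nw_i = v_k$ and $N\mu_i = \nu_k$.
The joint law of $X$ and $U = NW$ does not depend on $M$.
By \eqref{eq:sizebias}, the condition $\E U^2 < \infty$ says that the weights have a third moment under the drafters.
The next result is proved in Appendix~\ref{app:rates}.

\begin{theorem}\label{thm:rates}
Let $M \to \infty$.
\begin{enumerate}
\item[(a)] Every fixed scheme with $\E U^2 < \infty$ satisfies
\begin{equation}
N^2 D \to \tfrac{1}{2} \Var u(X). \label{eq:light}
\end{equation}
\item[(b)] If $\E \bar{v}(X)^2 = \infty$ and $\KL(\pi^\ast \Vert \psi) < \infty$, the balance heuristic satisfies $D/\Phi \to 1$.
\end{enumerate}
\end{theorem}

No regularity of the tail is needed in (b).
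The only case left for the balance heuristic is $\KL(\pi^\ast \Vert \psi) = \infty$, where \eqref{eq:sandwich} gives $D = \infty$ for all $N$.
Otherwise, dominated convergence in \eqref{eq:upper} gives $D \to 0$.
Likewise, since $N\phi(A) \leq \min\{U, U^2/(2N)\}$, every fixed scheme for which \eqref{eq:rk} is finite has $D = o(1/N)$.
The bound \eqref{eq:single} can still be smaller than \eqref{eq:upper} at a given $N$ when the drafter is close to $\pi^\ast$.

If $\supp \psi = \mc{Y}$, the limit \eqref{eq:light} for the balance heuristic is positive unless the procedure is exact for every $M$.
Indeed, in that case $\sum_x \psi(x) u(x) = 1 - \sum_k \nu_k/K = 0$, so a constant $u$ must vanish.
But \eqref{eq:sizebias} gives
\begin{equation}
N \Var \Sigma = N \E[W - \mu_I] = \E u(X), \label{eq:var}
\end{equation}
so $u = 0$ forces $\Sigma = 1$ almost surely, and then $\tilde{\pi} = \pi^\ast$.

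\subsection{Choosing the MIS Weights}
We can now compare weightings by their true divergence.
Quantities with a bar refer to the balance heuristic.

\begin{theorem}\label{thm:balance}
\begin{enumerate}
\item[(a)] For every $N$, the balance heuristic minimizes $\delta$, $\Phi$ and the bound \eqref{eq:upper} over all valid MIS schemes.
\item[(b)] If $\E \bar{v}(X)^2 = \infty$ and $\KL(\pi^\ast \Vert \psi) < \infty$, every fixed scheme satisfies $\liminf_{M \to \infty} D/\bar{D} \geq 1$.
\item[(c)] Suppose that $\E \bar{v}(X)^2 < \infty$, that two of the $K$ drafters are positive on $\mc{Y}$, and that $\bar{u}(x) < \E \bar{u}(X)$ for at least two steps $x \in \mc{Y}$.
Then some fixed scheme satisfies $\lim_{M \to \infty} D/\bar{D} < 1$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Part (a) is a pointwise argument in the spirit of \cite{veach1995}.
For any valid scheme,
\begin{equation}
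\E[1/W \mid X = x] = \sum_{i : m_i(x) > 0} \frac{\pi_s^{(i)}(x)}{\pi^\ast(x)} \leq \frac{1}{\bar{w}(x)}.
\end{equation}
As $A$ is a convex, decreasing function of $1/W$, it follows that
\begin{equation}
a(x) \geq \bar{w}(x)/(1 + \bar{w}(x)) = \bar{a}(x). \label{eq:pointwise}
\end{equation}
Hence $\delta \geq \bar{\delta}$ and $\Phi \geq \E \phi(a(X)) \geq \bar{\Phi}$.
The bound \eqref{eq:upper} increases in both quantities.

Part (b) is proved in Appendix~\ref{app:balance}.

For (c), call the two drafters $p_1, p_2$ and take distinct $x_1, x_2 \in \mc{Y}$.
Starting from $\bar{\omega}_k = p_k/(K\psi)$, add $\epsilon/\pi^\ast(x_1)$ to $\omega_1(x_1)$, subtract $\epsilon/\pi^\ast(x_2)$ from $\omega_1(x_2)$, and make the opposite changes to $\omega_2$.
For small $|\epsilon|$ the scheme is valid, $\E U^2$ is finite and every $\nu_k$ is unchanged.
The difference $\Delta = u - \bar{u}$ vanishes off $\{x_1, x_2\}$, and for $l = 1, 2$,
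\begin{multline}
\pi^\ast(x_l)\Delta(x_l) = (-1)^l \epsilon (\nu_1 - \nu_2) \\
+ K\epsilon^2 \bigl( 1/p_1(x_l) + 1/p_2(x_l) \bigr).
\end{multline}
With all functions evaluated at $X$,
\begin{equation}
\Var u - \Var \bar{u} = 2\E[(\bar{u} - \E \bar{u})\Delta] + \Var \Delta. \label{eq:change}
\end{equation}
If $\nu_1 \neq \nu_2$, choose the steps so that $\bar{u}(x_1) \neq \bar{u}(x_2)$.
Then \eqref{eq:change} has nonzero derivative at $\epsilon = 0$.
If $\nu_1 = \nu_2$, choose two steps where $\bar{u} < \E \bar{u}$.
Then \eqref{eq:change} equals $-c\epsilon^2 + O(\epsilon^4)$ with $c > 0$.
In both cases some $\epsilon$ lowers the variance, and Theorem~\ref{thm:rates}(a) completes the proof.
\end{IEEEproof}

\subsection{Comparison with Arbitrary Selection Rules}\label{sec:rules}
A \emph{selection rule} is any randomized procedure that returns one of the drafts or $\bot$.
It may know $\pi^\ast$ and all the drafters.
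The following limits are proved in Appendix~\ref{app:rules} by a coverage argument of the kind used in \cite{block2023}.

\begin{theorem}\label{thm:rules}
\begin{enumerate}
\item[(a)] Let $0 < \alpha \leq 2$ and $1 < B < 1 + (2N)^\alpha$.
On every instance with $\E \bar{v}(X)^\alpha \leq B$ we have $\bar{D} \leq (2 + 1/\alpha) B/N^\alpha$.
On some such instance, every selection rule has $D \geq (B-1)/(21 N^\alpha)$.
\item[(b)] Fix the drafters and suppose that $\Pr[\bar{v}(X) > t] \sim c t^{-\alpha}$ as $t \to \infty$, with $c > 0$ and $0 < \alpha < 2$.
Then
\begin{equation}
\bar{D} \sim c\, \Gamma(\alpha)\Gamma(2-\alpha) N^{-\alpha},
\end{equation}
and every sequence of selection rules satisfies $\limsup \bar{D}/D \leq \Gamma(2+\alpha)\Gamma(2-\alpha)$.
\end{enumerate}
\end{theorem}

For instance, with tail index $\alpha = 1$ the bound \eqref{eq:rk} is infinite.
Yet $\bar{D} \sim c/N$, and no rule is asymptotically better by more than a factor of two.

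\section{Examples}
\subsection{The Worst Case under a Second Moment Constraint}\label{sec:twopoint}
Let $c_\ast = \max_{t > 0} \phi(t/(1+t))/t \approx 0.2162$, attained at $t_\ast \approx 2.16$.
Theorem~\ref{thm:upper} gives
\begin{equation}
D \leq c_\ast \E W + 2(\E W)^2,
\end{equation}
where $\E W \leq e^{2\beta R}V$.
So even in terms of $V$ alone, the leading coefficient in \eqref{eq:rk} drops from $1$ to $c_\ast$.

This coefficient is optimal.
Take zero reward and identical drafters on two steps $x_0, x_1$, with
\begin{equation}
\pi^\ast(x_1) = \epsilon, \qquad \psi(x_1) = \epsilon/(Nt), \qquad t \geq 1. \label{eq:twopoint}
\end{equation}
Under the balance heuristic, $W = t$ with probability $\epsilon$ and $W \leq 1/N$ otherwise.
For $t = t_\ast$ and $\epsilon = N^{-1/2}$ we have $\E W \sim \epsilon t_\ast$, $\Phi \geq c_\ast \epsilon t_\ast$, $\delta = O(\epsilon)$ and $\mu = 1/N$.
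Theorem~\ref{thm:lower} then gives $D/\E W \to c_\ast$.

\subsection{An Exponential Gain over the Balance Heuristic}
The gain in Theorem~\ref{thm:balance}(c) can be unbounded.
Let $\pi_b$, $p_1$ and $p_2$ be uniform on three steps, with $e^{\beta r} = (2,1,1)$.
Then $\pi^\ast = (\frac12, \frac14, \frac14)$ and $\bar{u} = (\frac12, -\frac14, -\frac14)$.
For the balance heuristic, \eqref{eq:rk} gives $\log(1 + 4/N)$, while Theorem~\ref{thm:rates} gives $\bar{D} \sim 9/(128N^2)$.

Now take $\omega_1 = (\frac12, 1, 0)$ and $\omega_2 = (\frac12, 0, 1)$.
Every $W_i$ equals $3/(2N)$ with probability $2/3$ and is zero otherwise.
Thus $W$ is constant and all the $h_i$ coincide, so $\rho$ is constant by \eqref{eq:rho}.
Its value is $\Pr[\Sigma > 0]$, and therefore $D = -\log(1 - 3^{-N})$.

\section{Conclusion}
We have replaced the first-order KL guarantee for speculative inference with several drafters by a second-order one, and identified the leading term of the true divergence.
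The third moment of the weights separates two regimes.
When it is finite, the divergence is $O(1/N^2)$ and the balance heuristic can typically be improved.
When it is infinite, the divergence is asymptotic to $\Phi$ and the balance heuristic is asymptotically optimal among fixed schemes.
The improved weights in Theorem~\ref{thm:balance}(c) use knowledge of the target, and we have not shown how to find them from samples.
We also leave open the best weighting when it may depend on $N$.

\newpage
\onecolumn
\appendices
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\section{Proof of Lemma~\ref{lem:output}}\label{app:lemma}
We use Chebyshev's association inequality: $\E[f(Y)g(Y)] \geq \E f(Y) \E g(Y)$ if $f$ and $g$ are monotone in the same direction, and the reverse inequality holds if they are monotone in opposite directions.

\emph{Proof of \eqref{eq:rho}.}
If $w_i(x) > 0$, the probability that draft $i$ equals $x$ and is selected is
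\[
\pi_s^{(i)}(x) w_i(x) h_i(w_i(x)) = m_i(x)\pi^\ast(x) h_i(w_i(x)).
\]
If $w_i(x) = 0$, this probability is zero.
Summing over $i$ gives \eqref{eq:rho}, and summing over $x$ as well gives
\begin{equation}
\E h_I(W) = \Pr[\Sigma > 0] \leq 1. \label{eq:mass}
\end{equation}
Since $\E S_i \leq 1$, Jensen's inequality gives $h_i(t) \geq 1/(1+t)$, so $G \geq 1$.

\emph{Proof of \eqref{eq:Glow}.}
We start from the standard identity $1/y = \int_0^\infty e^{-sy}\,ds$, which amounts to viewing resampling as a race of exponential clocks \cite{maddison2016}.
For $s \geq 0$ let
\[
L_j(s) = \E e^{-sW_j}, \qquad \Psi_j(s) = 1 - L_j(s), \qquad \Lambda_j(s) = -\log L_j(s),
\]
so that $0 \leq \Psi_j(s) \leq \Lambda_j(s) \leq \mu_j s$.
Given $(I,W)$, let $T$ be exponential with rate $1+W$.
By independence of the drafts,
\[
G = (1+W)\int_0^\infty e^{-sW} \prod_{j \neq I} L_j(s)\, ds
= \E\Bigl[ \exp\Bigl( T - \sum_{j \neq I} \Lambda_j(T) \Bigr) \Bigm| I, W \Bigr].
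\]
Jensen's inequality therefore gives
\begin{equation}
\E \log G \geq \E T - \sum_{j=1}^N \E[\Lambda_j(T); I \neq j]. \label{eq:jensen}
\end{equation}

The key step is to show that excluding the event $I = j$ pays for replacing $\Lambda_j$ by the smaller function $\Psi_j$:
\begin{equation}
\E[\Lambda_j(T); I \neq j] \leq \E \Psi_j(T). \label{eq:key}
\end{equation}
Fix $j$, drop it from $L_j, \Psi_j, \Lambda_j$, and put $\lambda = \Lambda'$.
The Laplace transform $L$ is log-convex, so $\lambda$ is nonincreasing, and $0 \leq \lambda \leq \mu_j$.
We have $\Psi' = \lambda L$ and $(\Lambda - \Psi)' = \lambda\Psi$.
By the definition of $T$ and \eqref{eq:sizebias},
\[
\Pr[T > s, I \neq j] \leq (1 - \mu_j)e^{-s}, \qquad
\Pr[T > s, I = j] = e^{-s}\E[W_j e^{-sW_j}] = e^{-s}\lambda(s)L(s).
\]
Since $\Lambda$ and $\Psi$ vanish at zero, it follows that
\begin{align*}
\E[(\Lambda - \Psi)(T); I \neq j]
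&\leq (1 - \mu_j)\int_0^\infty e^{-s}\lambda(s)\Psi(s)\, ds \\
&\stackrel{\text{(a)}}{\leq} (1 - \mu_j)\int_0^\infty e^{-s}\lambda(s)^2 L(s)\, ds \\
&\stackrel{\text{(b)}}{\leq} \int_0^\infty e^{-s}L(s)\, ds \int_0^\infty e^{-s}\lambda(s)^2 L(s)\, ds \\
&\stackrel{\text{(c)}}{\leq} \int_0^\infty e^{-s}\lambda(s)^2 L(s)^2\, ds = \E[\Psi(T); I = j].
\end{align*}
Step (a) uses $\lambda(s)\Psi(s) = \lambda(s)\int_0^s \lambda L \leq \int_0^s \lambda^2 L$ and Tonelli's theorem.
Step (b) uses $L(s) \geq e^{-\mu_j s}$ and $1/(1+\mu_j) \geq 1 - \mu_j$.
Step (c) is Chebyshev's inequality for the nonincreasing functions $L$ and $\lambda^2 L$ under the measure $e^{-s}ds$.
Adding $\E[\Psi(T); I \neq j]$ to both sides proves \eqref{eq:key}.

Let $W'$ be a copy of $W$ independent of $(W,T)$, and let $A' = W'/(1+W')$.
By \eqref{eq:sizebias}, $\sum_j \Psi_j(s) = \E[(1 - e^{-sW'})/W']$.
Averaging over $T$ gives $\sum_j \E \Psi_j(T) = \E[1/(1+W+W')]$.
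Combining this with \eqref{eq:jensen} and \eqref{eq:key},
\[
\E \log G \geq \E\Bigl[ \frac{1}{1+W} - \frac{1}{1+W+W'} \Bigr] = \E\Bigl[ \frac{A'(1-A)^2}{1 - AA'} \Bigr].
\]
On $[0,1)^2$, the function $y'(1-y)^2/(1-yy')$ is convex in $y'$.
It is also convex in $y$, being the square of an affine function divided by a positive affine function.
The variables $A$ and $A'$ are independent with mean $\delta$.
Applying Jensen's inequality to each in turn gives the lower bound $\delta(1-\delta)^2/(1-\delta^2)$, which is \eqref{eq:Glow}.

\emph{Proof of \eqref{eq:Gup}.}
Since $t h_i(t) \leq 1$, \eqref{eq:mass} gives $\E G \leq 2$.
For the other bound, put $b_i(t) = h_i(t) - 1/(1+t) \geq 0$.
By \eqref{eq:mass},
\begin{equation}
\E b_I(W) \leq \delta, \qquad \E G \leq 1 + \delta + \E[W b_I(W)]. \label{eq:bmass}
\end{equation}
We compare every $b_i$ with the single function $b_0(t) = \E[1/(t+\Sigma)] - 1/(1+t)$, which satisfies $0 \leq b_0 \leq b_i$.
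The identity
\begin{equation}
\frac{1}{t+s} - \frac{1}{1+t} = \frac{1}{(1+t)^2}\Bigl( 1 - s + \frac{(1-s)^2}{t+s} \Bigr) \label{eq:identity}
\end{equation}
and $\E \Sigma = 1$ give $(1+t)^2 b_0(t) = \E[(1-\Sigma)^2/(t+\Sigma)]$.
Hence $(1+t)b_0(t)$ is nonincreasing and $t(1+t)^2 b_0(t)$ is nondecreasing.

The quantity $Q = \E[W b_0(W)]$ is at most one.
By the first monotonicity, Chebyshev's inequality and \eqref{eq:bmass},
\begin{equation}
Q = \E[A(1+W)b_0(W)] \leq \delta \E[(1+W)b_0(W)] \leq \delta(\delta + Q), \qquad \text{so} \qquad Q \leq \frac{\delta^2}{1-\delta}. \label{eq:Q}
\end{equation}
For $t > \mu$, Jensen's inequality with respect to $W_i$ gives $\E[1/(t - \mu + \Sigma)] \geq h_i(t - \mu + \mu_i) \geq h_i(t)$.
Together with the second monotonicity, this yields
\[
(t-\mu)b_i(t) \leq (t-\mu)b_0(t-\mu) + \frac{\mu(t-\mu)}{(1+t)(1+t-\mu)}
\leq \Bigl( \frac{1+t}{1+t-\mu} \Bigr)^2 t b_0(t) + \frac{\mu t}{1+t}.
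\]
The squared factor is at most $(1+\mu)^2 \leq 1 + 3\mu$.
Therefore
\[
t b_i(t) \leq \mu b_i(t) + (1+3\mu) t b_0(t) + \frac{\mu t}{1+t},
\]
and this holds trivially for $0 < t \leq \mu$ as well.
Taking expectations and using \eqref{eq:bmass} and \eqref{eq:Q},
\[
\E G \leq 1 + \delta + 2\mu\delta + \frac{(1+3\mu)\delta^2}{1-\delta}
= \frac{1 + 2\mu\delta + \mu\delta^2}{1-\delta} \leq \frac{1 + 3\mu\delta}{1-\delta}.
\]

\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:lower}}\label{app:main}
Lemma~\ref{lem:output} shows that $0 \leq \E \log G \leq \log 2$, so the differences below are well defined even if $\Phi = \infty$.
By \eqref{eq:rho} and the conditional Jensen inequality,
\[
D = -\E \log \rho(X) \leq \E \log(1+W) - \E \log G.
\]
Substituting \eqref{eq:Glow} gives \eqref{eq:upper}.
For $0 < \alpha \leq 2$ we have $t/(1+t)^2 \leq t^{\alpha-1}$, so \eqref{eq:Phi} gives $\Phi \leq \E W^\alpha/\alpha$.
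Also $\delta^2 \leq \E A^2 \leq \E A^\alpha \leq \E W^\alpha$.
This proves \eqref{eq:moment} and Theorem~\ref{thm:upper}.

The upper bound in Theorem~\ref{thm:lower} follows from \eqref{eq:upper}.
Under the balance heuristic $W$ is a function of $X$, so $\rho(X) = \E[G \mid X]/(1+W)$ and
\[
D = \E \log(1+W) - \E \log \E[G \mid X] \geq \Phi + \delta - \log \E G.
\]
If $\delta \leq 1/2$, then \eqref{eq:Gup} gives $\log \E G \leq 3\mu\delta - \log(1-\delta) \leq 3\mu\delta + \delta + \delta^2$.
If $\delta > 1/2$, it gives $\log \E G \leq \log 2 < \delta + \delta^2$.
This proves the lower bound.
Finally, samples from the same drafter have equal $\mu_i$ under the balance heuristic, and $\sum_i \mu_i = 1$, so $\mu \leq 1/M$.

\section{Proof of Theorem~\ref{thm:rates}}\label{app:rates}
Since $\phi(1-\rho) = \rho - 1 - \log\rho$, every output distribution satisfies, with $\phi(1) = \infty$,
\begin{equation}
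D = \E \phi(1 - \rho(X)) + 1 - \tilde{\pi}(\mc{Y}). \label{eq:bregman}
\end{equation}
For an MIS scheme, \eqref{eq:rho} can be written as
\begin{equation}
1 - \rho = a - \xi, \qquad \xi(x) = \E[b_I(W) \mid X = x] \geq 0. \label{eq:xi}
\end{equation}
Every fixed scheme has $\mu \leq K/N$.

\emph{Part (a).}
Take $N \geq 4K$, so that $\E S_i \geq 3/4$.
By \eqref{eq:sizebias}, $\sum_j \E W_j^2 = \E U/N$.
The inequality $e^{-y} \leq 1 - y + y^2/2$ for $y \geq 0$ then gives $\E e^{-sS_i} \leq \exp(-3s/4 + s^2\E U/(2N))$.
Chernoff's bound with $s = N/(4\E U)$ yields
\[
\tilde{\pi}(\bot) \leq \Pr[S_i < 1/2] \leq \epsilon_N := \exp(-N/(32 \E U)).
\]
By \eqref{eq:identity},
\begin{equation}
(1+t)^2 b_i(t) = \mu_i + \E\Bigl[ \frac{(1-S_i)^2}{t+S_i}; S_i \geq \tfrac12 \Bigr] + \E\Bigl[ \frac{(1-S_i)^2}{t+S_i}; S_i < \tfrac12 \Bigr]. \label{eq:split}
\end{equation}
The second term is at most $2(\mu_i^2 + \E U/N)$ and the third is at most $\epsilon_N/t$.
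Thus, for a constant $C$ independent of $N$, $i$ and $t$,
\begin{equation}
b_i(t) \leq C/N + \epsilon_N/t. \label{eq:bbound}
\end{equation}

We next find the pointwise limit.
Fix $x \in \mc{Y}$ and $k$ with $\omega_k(x) > 0$, let $i$ be a sample from $p_k$, and set $t = v_k(x)/N$.
Put $\sigma^2 = \E u(X)$, which equals $N \Var \Sigma$ by \eqref{eq:var}; that identity holds for every fixed scheme with $\E U < \infty$.
The central limit theorem, applied to each drafter's samples, shows that $\sqrt{N}(1-S_i)$ converges in law to a centered normal variable with variance $\sigma^2$, possibly zero.
Its second moment also converges to $\sigma^2$, so $N(1-S_i)^2$ is uniformly integrable.
The factor $\mathbf{1}\{S_i \geq 1/2\}/(t+S_i)$ is at most $2$ and tends to $1$ in probability.
After multiplication by $N$, the three terms of \eqref{eq:split} therefore tend to $\nu_k$, $\sigma^2$ and $0$.
Since $Na(x) \to \sum_k \omega_k(x)v_k(x)$, \eqref{eq:xi} gives $N(1-\rho(x)) \to u(x) - \sigma^2$, and so
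\[
N^2\phi(1-\rho(x)) \to \tfrac12 \bigl( u(x) - \E u(X) \bigr)^2.
\]

It remains to dominate this sequence.
Convexity and nonnegativity give $\phi(a-\xi) \leq \phi(a) + \phi(-\xi)$.
By Jensen's inequality, $\phi(a(X)) \leq \E[\phi(A) \mid X] \leq \E[W^2 \mid X]/2$.
For $y \geq 0$, the function $\phi(-y) = y - \log(1+y)$ is increasing, $1$-Lipschitz and at most $y^2/2$.
Hence \eqref{eq:bbound} implies
\[
N^2\phi(1-\rho(X)) \leq \tfrac12 \E[U^2 \mid X] + \tfrac12 C^2 + N^3\epsilon_N \E[1/U \mid X].
\]
Here $N^3\epsilon_N$ is bounded, and $\E[1/U] = N^{-1}\sum_i \Pr[W_i > 0] \leq 1$ by \eqref{eq:sizebias}.
Dominated convergence in \eqref{eq:bregman}, together with $N^2\tilde{\pi}(\bot) \to 0$, proves \eqref{eq:light}.

\emph{Part (b).}
Let $\eta = \delta(\delta + \mu)$, and let $\lVert \cdot \rVert$ be the norm of $L^2(\pi^\ast)$.
We claim that if $\E \bar{v}(X)^2 = \infty$, then every fixed scheme satisfies
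\begin{equation}
\eta = o(\lVert a \rVert^2). \label{eq:eta}
\end{equation}
The function $Na(x) = \E[U/(1+U/N) \mid X = x]$ increases with $N$ to the finite limit $z(x) = \sum_k \omega_k(x)v_k(x)$.
By \eqref{eq:pointwise}, $z \geq \bar{v}$, so $\lVert Na \rVert \to \infty$ by monotone convergence.
For any $\tau > 0$, the Cauchy--Schwarz inequality gives
\[
N\delta = \E[Na(X)] \leq \tau + \lVert Na \rVert \Pr[z(X) > \tau]^{1/2}.
\]
Dividing by $\lVert Na \rVert$ and letting $N \to \infty$ and then $\tau \to \infty$ shows that $\delta = o(\lVert a \rVert)$.
Moreover $N\delta$ is positive and increasing, so $\mu \leq K/N = O(\delta)$.
This proves \eqref{eq:eta}.

For the balance heuristic, $\Phi$ is finite because $\KL(\pi^\ast \Vert \psi)$ is, and $\Phi \geq \lVert a \rVert^2/2$.
Theorem~\ref{thm:lower} now gives $|D - \Phi| \leq 3\eta = o(\Phi)$.

\section{Proof of Theorem~\ref{thm:balance}(b)}\label{app:balance}
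Consider any fixed scheme, with $\xi$ and $\eta$ as in Appendix~\ref{app:rates}.
Values of $N$ for which $D = \infty$ can be ignored.
Since $\delta \to 0$ by dominated convergence, we may assume $\delta \leq 1/2$.
The two estimates of Lemma~\ref{lem:output} together show that $G$ is close to one:
\[
\E \phi(1-G) = \E[G - 1 - \log G] \leq \frac{\delta + 3\mu\delta}{1-\delta} - \delta + 2\delta^2 \leq 4\delta^2 + 6\mu\delta \leq 6\eta.
\]
We have $b_I(W) = (G-1)/(1+W) \leq G - 1$.
For $y \geq 0$, the function $\phi(-y)$ is convex, increasing and at least $\min\{y,1\}^2/4$.
By Jensen's inequality, $\zeta = \min\{\xi, 1\}$ therefore satisfies
\begin{equation}
\lVert \zeta \rVert^2 \leq 4\E \phi(-\xi(X)) \leq 4\E \phi(1-G) \leq 24\eta. \label{eq:zeta}
\end{equation}
Since $a < 1$, \eqref{eq:xi} and \eqref{eq:pointwise} give
\begin{equation}
(1-\rho)^+ \geq a - \zeta \geq \bar{a} - \zeta. \label{eq:deficit}
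\end{equation}
By \eqref{eq:bregman}, $D \geq \E \phi((1-\rho(X))^+) \geq \lVert (1-\rho)^+ \rVert^2/2$.
Hence $\lVert a \rVert \leq \sqrt{2D} + \sqrt{24\eta}$, and \eqref{eq:eta} implies
\begin{equation}
\eta = o(D). \label{eq:etaD}
\end{equation}

Fix $0 < \gamma < 1$.
Both $\phi(1-1/t)$ and $\phi(t/(1+t))$ are asymptotic to $\log t$, so there is $\tau > 1$ with $\phi(1-1/t) \geq (1-\gamma)\phi(t/(1+t))$ for all $t \geq \tau$.
A step can be returned only if it was drafted, so the union bound gives
\begin{equation}
\tilde{\pi}(x) \leq N\psi(x), \qquad \text{that is,} \qquad \rho(x) \leq 1/\bar{w}(x). \label{eq:coverage}
\end{equation}
Where $\bar{w} \geq \tau$, it follows that $\phi((1-\rho)^+) \geq (1-\gamma)\phi(\bar{a})$.
Where $\bar{w} < \tau$, we use the tangent to $\phi$ at $\bar{a}$, whose slope is $\bar{w} \leq (1+\tau)\bar{a}$.
By \eqref{eq:deficit},
\[
\phi((1-\rho)^+) \geq \phi(\bar{a}) - (1+\tau)\bar{a}\zeta
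\geq \phi(\bar{a}) - \frac{\gamma\bar{a}^2}{2} - \frac{(1+\tau)^2\zeta^2}{2\gamma}
\geq (1-\gamma)\phi(\bar{a}) - \frac{(1+\tau)^2\zeta^2}{2\gamma}.
\]
Taking expectations over both regions and applying \eqref{eq:zeta},
\[
D \geq (1-\gamma)\bar{\Phi} - 12(1+\tau)^2\eta/\gamma.
\]
By \eqref{eq:etaD} and Theorem~\ref{thm:rates}(b), $\liminf D/\bar{D} \geq 1 - \gamma$.
Letting $\gamma \to 0$ completes the proof.

\section{Proof of Theorem~\ref{thm:rules}}\label{app:rules}
Both \eqref{eq:bregman} and \eqref{eq:coverage} hold for every selection rule.
Since $\phi(1-1/t) = \log t - 1 + 1/t$, they give
\begin{equation}
D \geq \E \phi\bigl( (1 - 1/\bar{w}(X))^+ \bigr) = \int_1^\infty \Bigl( \frac1t - \frac1{t^2} \Bigr) \Pr[\bar{v}(X) > Nt]\, dt. \label{eq:anyrule}
\end{equation}

\emph{Part (a).}
The upper bound is \eqref{eq:moment}.
For the lower bound, use the instance \eqref{eq:twopoint} with $t = 2$ and $\epsilon = (B-1)/(2N)^\alpha < 1$.
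It has $\E \bar{v}(X)^\alpha \leq 1 + \epsilon(2N)^\alpha = B$.
By \eqref{eq:anyrule},
\[
D \geq \epsilon\Bigl( \log 2 - \frac12 \Bigr) \geq \frac{\log 2 - 1/2}{4} \cdot \frac{B-1}{N^\alpha} \geq \frac{B-1}{21N^\alpha}.
\]

\emph{Part (b).}
The tail assumption implies the hypotheses of Theorem~\ref{thm:rates}(b), so $\bar{D} \sim \bar{\Phi}$.
It also implies that $\Pr[\bar{v}(X) > t] \leq c't^{-\alpha}$ for some $c'$ and all $t > 0$.
Dominated convergence in \eqref{eq:Phi} and \eqref{eq:anyrule} then gives
\[
N^\alpha\bar{\Phi} \to c\int_0^\infty \frac{t^{1-\alpha}}{(1+t)^2}\, dt = c\,\Gamma(\alpha)\Gamma(2-\alpha), \qquad
\liminf N^\alpha D \geq \frac{c}{\alpha(\alpha+1)}.
\]
The ratio of these two constants is $\Gamma(2+\alpha)\Gamma(2-\alpha)$, as claimed.

\end{document}
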